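# The Optimal Trade-off between Time and Accuracy for Robustly Learning Convex Multi-Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the learning of convex concepts of intrinsic dimension $K$ under the standard Gaussian on $\mathbb R^d$, with adversarial label noise. For every exponent $m$ of the running time, we determine the best approximation ratio in the Statistical Query (SQ) model up to absolute constants. It is
$$\alpha(K,m)=1+\frac{\sqrt K}{m\sqrt{\log K}}+\frac{\sqrt K}{m+\log K}.$$
We give a learner with dimension dependence $d^{O(m)}$ and error $O(\alpha(K,m))\,\mathrm{OPT}+\epsilon$. Conversely, at noise rate $O(1/\alpha(K,m))$, SQ algorithms need complexity $d^{\Omega(m)}$ even to beat random guessing. In particular:

- **Convex concepts.** The optimal ratio in fixed polynomial time is $\Theta(\sqrt{K/\log K})$. The optimal dimension dependence for error $O(\mathrm{OPT})+\epsilon$ is $d^{\Theta(\sqrt K)}$. The previous upper bound with an exponent independent of $\epsilon$ was $d^{\widetilde O(K^5)}$.
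- **Intersections of $K$ halfspaces.** Error $O(\sqrt{K/\log K})\,\mathrm{OPT}+\epsilon$ is achievable in time $\mathrm{poly}(d)\,2^{O(\log^3(K/\epsilon)/\epsilon^2)}$, and the power $K^{1/2}$ is optimal. The previous guarantee was $K\,\widetilde O(\mathrm{OPT})+\epsilon$ in time $\mathrm{poly}(d)\,2^{\mathrm{poly}(K/\epsilon)}$.

## 1 Introduction

This paper asks how much accuracy a robust learner must give up in order to run quickly in high dimension. We begin with the class for which this question first arose.

**Motivation: Intersections of Halfspaces.** Under the Gaussian distribution, polynomial regression learns intersections of $K$ halfspaces to error $\mathrm{OPT}+\epsilon$, but the exponent of $d$ grows with $K$ and $1/\epsilon$ [KOS08]. Diakonikolas, Iakovidis, Kane and Zarifis [DIKZ25] introduced iterative subspace approximation. With it they obtained error $K\,\widetilde O(\mathrm{OPT})+\epsilon$ and a fixed polynomial dependence on $d$. For multiclass linear classifiers, the same method loses only an absolute constant. The contrast suggests a question.

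> *Must the approximation ratio grow with $K$ when the running time is a fixed polynomial in $d$? If so, how fast?*

**Broader View: Convex Multi-Index Models.** The natural setting for this question is the following class.

**Definition 1.1 (Convex Multi-Index Model).** Let $\mathcal C_{d,K}$ consist of the functions $f(x)=\mathbf 1\{x^W\in C\}$. Here $W\subseteq\mathbb R^d$ is a subspace of dimension at most $K$, $x^W$ is the projection of $x$ onto $W$, and $C\subseteq W$ is closed and convex. Let $\mathcal H_{d,K}\subseteq\mathcal C_{d,K}$ be the class of intersections of $K$ halfspaces.

A learner for a class $\mathcal F$ receives i.i.d. pairs $(x,y)$ with $x\sim\mathcal N(0,I_d)$ and arbitrary labels $y\in\{0,1\}$. Put $\mathrm{OPT}=\inf_{f\in\mathcal F}\Pr[f(x)\ne y]$. The learner has *ratio* $a$ if, given $\epsilon$, it finds a hypothesis with error at most $a\cdot\mathrm{OPT}+\epsilon$.

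The work [DIKZ25] ties the exponent of $d$ to the number of moments that label noise can conceal. To make that principle quantitative, one must know how much noise is needed to conceal $m$ moments.

> *For each $m$, what is the best ratio for $\mathcal C_{d,K}$ with dimension dependence $d^{O(m)}$?*

We answer both questions in the SQ model.

### 1.1 Our Results

Throughout, $K\ge2$, $m\ge1$, and $\alpha(K,m)$ is the quantity in the abstract. Table 1 compares our algorithm with earlier ones.

| Class | Source | Runtime | Error |
|---|---|---|---|
| $\mathcal H_{d,K}$ | [DIKZ25] | $\mathrm{poly}(d)\,2^{\mathrm{poly}(K/\epsilon)}$ | $K\,\widetilde O(\mathrm{OPT})+\epsilon$ |
| $\mathcal H_{d,K}$ | here | $\mathrm{poly}(d)\,2^{O(\log^3(K/\epsilon)/\epsilon^2)}$ | $O(\sqrt{K/\log K})\,\mathrm{OPT}+\epsilon$ |
| $\mathcal C_{d,K}$ | [KOS08, PSW26] | $d^{\widetilde O(\sqrt K/\epsilon^2)}$ | $\mathrm{OPT}+\epsilon$ |
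| $\mathcal C_{d,K}$ | [DIKM26] | $d^{\widetilde O(K^5/c^4)}$ (†) | $(1+c)\,\mathrm{OPT}+\epsilon$ |
| $\mathcal C_{d,K}$ | here | $d^{O(\sqrt K)}$ (†) | $O(\mathrm{OPT})+\epsilon$ |
| $\mathcal C_{d,K}$ | here | $\mathrm{poly}(d)\,2^{\widetilde O(\sqrt K/\epsilon^2)}$ | $O(\sqrt{K/\log K})\,\mathrm{OPT}+\epsilon$ |

*Table 1. The mark (†) means that a factor independent of $d$ is omitted.*

#### 1.1.1 Learning Convex Multi-Index Models with Noise

**Theorem 1.2 (Learning with Adversarial Label Noise).** Let every member of $\mathcal F\subseteq\mathcal C_{d,K}$ have Gaussian surface area at most $\Gamma$, where $\Gamma\ge1$. Let $\epsilon\in(0,1/2)$. There is an algorithm that draws
$$N=d^{O(m)}\exp\!\Big(O\big(\Gamma^2\epsilon^{-2}(m+\log(K/\epsilon))^2\big)\Big)$$
samples, runs in time $\mathrm{poly}(N)$, and with probability at least $9/10$ returns a hypothesis with error $O(\alpha(K,m))\,\mathrm{OPT}+\epsilon$. It can be implemented with $\mathrm{poly}(N)$ statistical queries of tolerance $1/\mathrm{poly}(N)$.

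For the whole class $\mathcal C_{d,K}$ one may take $\Gamma=O(K^{1/4})$ [Bal93]. For constant $m$ and $\epsilon$, the factor independent of $d$ is then $2^{\widetilde O(\sqrt K)}$. A factor $2^{\Omega(\sqrt K)}$ is necessary even without noise [KOS08].

**Theorem 1.3 (Matching SQ Lower Bound).** There is an absolute constant $A$ such that the following holds for all $K,m$ and all sufficiently large $d$. Suppose an SQ algorithm reaches error at most $1/2-d^{-m/8}$, with probability $2/3$, whenever $\mathrm{OPT}\le A/\alpha(K,m)$ for the class $\mathcal C_{d,K}$. Then it makes more than $2^{d^{1/4}}$ queries, or a query of tolerance below $d^{-m/8}$.

Solving for $m$ gives the optimal exponent of $d$ for each ratio.

**Corollary 1.4 (Optimal Exponent).** There are absolute constants $c,C>0$ such that, ignoring factors that depend only on $K$ and $\epsilon$, the SQ complexity of achieving ratio $a$ for $\mathcal C_{d,K}$ is
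$$\begin{cases}
d^{\Theta(\sqrt K/a)} & \text{if } C\le a\le c\sqrt K/\log K,\\
d^{\Theta(\sqrt{K/\log K}\,/a)} & \text{if } C\sqrt K/\log K\le a\le c\sqrt{K/\log K},\\
d^{O(1)} & \text{if } a\ge C\sqrt{K/\log K}.
\end{cases}$$

Thus a constant-factor change in the ratio near $\sqrt K/\log K$ moves the exponent from order $\sqrt{\log K}$ to order $\log K$.

#### 1.1.2 Application to Intersections of Halfspaces

**Theorem 1.5 (Learning $\mathcal H_{d,K}$).**

1. The class $\mathcal H_{d,K}$ can be learned to error $O(\sqrt{K/\log K})\,\mathrm{OPT}+\epsilon$ in time $\mathrm{poly}(d)\,2^{O(\log^3(K/\epsilon)/\epsilon^2)}$.
2. For $m\le\log K$, the conclusion of Theorem 1.3 holds for $\mathcal H_{d,K}$ at noise rate $2(e^4\log K/m)^{m/2}/\sqrt K$.

Part 1 is Theorem 1.2 with $m=1$ and Nazarov's bound $\Gamma=O(\sqrt{\log K})$ (see [KOS08]). Part 2 shows that dimension dependence $d^{o(\log K)}$ forces ratio $K^{1/2-o(1)}$. For this subclass and fixed $m$, our two bounds differ by a polylogarithmic factor in $K$.

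### 1.2 Overview of Techniques

**Concealing Moments.** Call a function *$m$-resilient* if its Hermite coefficients of degrees $1,\dots,m$ vanish. Our structural result concerns a convex set $C\subseteq\mathbb R^K$ whose smaller side has measure $v$. It says that $\mathbf 1_C$ has $L^1$ distance $\Omega(v/\alpha(K,m))$ from every $m$-resilient function with values in $[0,1]$. It holds for every $v$, which keeps factors of $\log(1/\mathrm{OPT})$ out of the error.

**The Radial Signal.** The analysis in [DIKZ25] tests one defining direction of the concept. We test the length of the whole hidden projection. The strength of this test is governed by the rate $s$ at which the measure of $C$ grows under dilation, normalized by $v$. The relative signal is about $s/\sqrt K$.

If $C$ is close to a resilient function, we show that $s\gtrsim m+\log K$. The bound $s\gtrsim m$ comes from comparing Gaussian mixing with dilation. The bound $s\gtrsim\log K$ comes from clustering the normals of $C$.

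An adversary with a polynomially small budget can place errors $\sqrt{\log K}$ standard deviations from the typical length. A polynomial of degree $m$ that stays bounded over that range has slope $O(m/\sqrt{\log K})$. This accounts for the remaining term of $\alpha(K,m)$.

**Dimensionality Reduction.** The iteration and its potential argument follow [DIKZ25]. We replace their partition of the current subspace into cubes by Gaussian smoothing. Smoothing preserves log-concavity, so we prove the structural result for log-concave functions that are nearly Boolean. The smoothing error is then not multiplied by $\alpha$. This gives the quasi-polynomial dependence on $K$ in Theorem 1.5.

**SQ Lower Bounds.** Almost all the low-degree weight of a suitable random polytope is radial. We cancel the radial part at optimal cost and remove the remainder by duality.

### 1.3 Prior Work

Vempala [Vem10] learned low-dimensional convex concepts from clean labels using PCA. For intersections of halfspaces, [DKS18] obtained error $\mathrm{poly}(K)\,\widetilde O(\mathrm{OPT}^{1/11})+\epsilon$, which [DIKZ25] improved. Recent work [DKM26, DIKM26] achieves ratio $1+c$ with an exponent of $d$ that grows with $K$. Those algorithms cover more general marginals than ours and have a better dependence on $\epsilon$. Gradient matrices of regression polynomials and Gaussian smoothing were used for dimension reduction in [DKKTZ21] and [DKKTZ24], respectively.

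The route from resilience to SQ hardness is due to [DFTWW15, DKPZ21]. The closest lower bounds are those of Hsu, Sanford, Servedio and Vlatakis-Gkaragkounis [HSSV22]. They prove a $d^{\widetilde\Omega(\sqrt K)}$ bound for convex concepts at constant excess error. They also show that the cube is $K^{-0.49}$-close to resilient at degree $\Omega(\log K/\log\log K)$. Theorem 1.5(2) refines the latter result.

De and Servedio [DS21] used radial tests and Nazarov's random polytope [Naz03] to study weak learning of convex sets. The dilation rate is the total convex influence of De, Nadimpalli and Servedio [DNS22], and we borrow their use of the inradius together with isoperimetry. Their Kahn–Kalai–Linial inequality for symmetric sets has a factor $\sqrt{\log}$ where we need a full logarithm. Lemma 3.3 supplies the estimate we require. Its role is that of the Kahn–Kalai–Linial theorem in [OW09].

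### 1.4 Notation and Preliminaries

We write $\gamma$ for the standard Gaussian measure, $\bar\Phi$ for its one-dimensional upper tail, $|x|$ for the Euclidean norm, and $B$ for the unit ball. Expectations, covariances and $L^q$ norms are Gaussian unless marked otherwise. Logarithms are natural, and $\lesssim$ hides absolute constants.

The degree-$j$ Hermite part of $g$ is $g^{=j}$. Sums of these parts are written $g^{\le j}$, $g^{>j}$ and $g^{[1,j]}$. The noise operator is $T_tg(x)=\mathbf E_z\,g(e^{-t}x+\sqrt{1-e^{-2t}}\,z)$. It multiplies $g^{=j}$ by $e^{-tj}$, and it acts on measures through their densities.

For a convex set $C\subseteq\mathbb R^n$ with nonempty interior, let $\nu$ be the outer normal and $\sigma$ the Gaussian-weighted surface measure. Put $v_C=\min\{\gamma(C),1-\gamma(C)\}$. The *surface area* and *influence* of $C$ are
$$\Gamma(C)=\sigma(\partial C),\qquad I(C)=\int x\cdot\nu\,d\sigma=\mathbf E[(n-|x|^2)\mathbf 1_C]=\frac{d}{d\tau}\gamma((1+\tau)C)\Big|_{\tau=0}.$$
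The radial statistic $Q=(|x|^2-n)/\sqrt n$ satisfies
$$\Pr[|Q|\ge q]\le2\exp(-\Omega(\min\{q^2,q\sqrt n\})).\tag{1}$$
The standard results we use are stated in Appendix A.

### 1.5 Organization

Section 2 states the structural result and derives Theorem 1.2 from it. Section 3 proves the structural result. Section 4 proves the lower bounds.

## 2 Learning Convex Concepts with Adversarial Label Noise

The algorithm rests on the following statement.

**Proposition 2.1 (Structural Result).** There are absolute constants $c_0,c_1>0$ and $m_0,n_0$ such that the following holds for $m\ge m_0$ and $n\ge n_0$. Let $F:\mathbb R^n\to[0,1]$ be log-concave, and put $p=\mathbf EF$ and $v=\min\{p,1-p\}$. Suppose that
$$\mathbf E\min\{F,1-F\}\le c_0v.\tag{2}$$
Then every $m$-resilient $Y:\mathbb R^n\to[0,1]$ satisfies $\|F-Y\|_1\ge c_1v/\alpha(n,m)$.

**Corollary 2.2.** For $m\ge m_0$, $n\ge n_0$, every log-concave $F:\mathbb R^n\to[0,1]$ and every $Y:\mathbb R^n\to[0,1]$,
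$$\|F-\mathbf EF\|_1\lesssim\mathbf E\min\{F,1-F\}+\alpha(n,m)\big(\|F-Y\|_1+e^m\|Y^{[1,m]}\|_2\big).$$

*Proof.* The left side is at most $2v$, so we may assume (2). Put $\kappa=e^m\|Y^{[1,m]}\|_2$. Fact A.4 gives $G$ with $|G|\le\kappa$ and $G^{\le m}=Y^{[1,m]}$. The function $(Y-G+\kappa)/(1+2\kappa)$ is $m$-resilient, takes values in $[0,1]$, and is uniformly within $2\kappa$ of $Y$. Apply Proposition 2.1 to it. ∎

By increasing $K$ and $m$ if necessary, we may assume $K\ge n_0$ and $m\ge m_0$. We may also assume $\Gamma=O(K^{1/4})$. Write $\alpha=\alpha(K,m)$ and $Y(x)=\mathbf E[y\mid x]$. For a subspace $V$, let $g_V$ be the projection of $Y$ onto the Hermite polynomials of degree at most $D$ in $V$ and degree at most $m$ in $V^\perp$.

> **Algorithm 1: Learning Convex Multi-Index Models**
>
> 1. Set $t=\epsilon^2/\Gamma^2$, $R=\lceil K/t\rceil$, $\xi=\epsilon e^{-m}/\alpha$, $D=\lceil t^{-1}\log(1/\xi)\rceil$ and $V=\{0\}$.
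> 2. Repeat $R$ times:
>    - (a) From fresh samples, estimate the coefficients of $g_V$ to obtain $\hat g$ with $\|\hat g-g_V\|_2\le\xi$.
>    - (b) Record the hypothesis $\mathbf 1\{q\ge1/2\}$, where $q=T_t\,\mathbf E[\hat g\mid x^V]$.
>    - (c) Let $M=\mathbf E[\nabla_{V^\perp}\hat g\,(\nabla_{V^\perp}\hat g)^\top]$. Let $E$ be the span of its eigenvectors with eigenvalue above $\xi^2/K$.
>    - (d) Replace $V$ by $V\oplus E$.
> 3. Return the recorded hypothesis with the least error on a fresh sample.

### 2.1 Proof of Theorem 1.2

Fix $f\in\mathcal F$, with hidden subspace $W$, such that $\zeta:=\Pr[f(x)\neq y]=\|f-Y\|_1\le\mathrm{OPT}+\epsilon/\alpha$. We show that some recorded hypothesis has error $O(\alpha\zeta+\epsilon)$. Rescaling $\epsilon$ then gives the theorem.

**Choosing a round.** The spaces $E$ from different rounds are mutually orthogonal. Writing $\Pi$ for orthogonal projections, the quantities $\|\Pi_E\Pi_W\|_F^2$ therefore sum to at most $K$. Fix a round in which $\|\Pi_E\Pi_W\|_F^2\le t$. Let $U$ be the projection of $W$ onto $(V\oplus E)^\perp$.

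**Smoothing.** Let $\Theta$ equal $\arccos(e^{-t})$ on $V$, zero on $U$, and $\pi/2$ on $(V\oplus U)^\perp$. Define
$$Sg(x)=\mathbf E_z\,g(\cos\Theta\,x+\sin\Theta\,z),\qquad F=Sf,\qquad\widetilde Y=SY.$$
Both $F$ and $\widetilde Y$ depend only on $(x^V,x^U)$. The function $F$ is log-concave by Fact A.1, and $\|F-\widetilde Y\|_1\le\zeta$.

Since $W\subseteq V\oplus E\oplus U$, every unit $\nu\in W$ has $|\Theta\nu|\lesssim\sqrt t$. Fact A.3 gives
$$\mathbf E\min\{F,1-F\}\le\|F-f\|_1\lesssim\Gamma\sqrt t=\epsilon.$$

**The conditional moments are small.** For $z\in V$, let $F_z,\widetilde Y_z$ be the functions on $U$ obtained by fixing $x^V=z$. Then $\mathbf E_z\|\widetilde Y_z^{[1,m]}\|_2^2$ is the sum of the squared Hermite coefficients of $\widetilde Y$ with $U$-degree in $[1,m]$.

The coefficients of $V$-degree above $D$ contribute at most $e^{-2tD}\le\xi^2$. The others are no larger in absolute value than the corresponding coefficients of $g_V$. Since $U\perp V\oplus E$, their Euclidean norm is at most $\xi+\sqrt{\operatorname{tr}(\Pi_UM)}\le2\xi$. Hence $\mathbf E_z\|\widetilde Y_z^{[1,m]}\|_2\le3\xi$.

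**The hypothesis is accurate.** Apply Corollary 2.2 to each pair $F_z,\widetilde Y_z$, adding dummy coordinates to reach dimension $K$. Averaging over $z$ gives
$$\|F-\mathbf E[F\mid x^V]\|_1\lesssim\alpha\zeta+\epsilon.$$
The function $\mathbf E[F\mid x^V]$ is within $\zeta$ in $L^1$ of $\mathbf E[\widetilde Y\mid x^V]=T_t\mathbf E[Y\mid x^V]$, which is within $2\xi$ of $q$. Thus $\|f-q\|_1\lesssim\alpha\zeta+\epsilon$. The recorded hypothesis disagrees with $f$ with probability at most $2\|f-q\|_1$.

**Sample and Computational Complexity.** We have $\operatorname{tr}M\le m\|\hat g\|_2^2\le4m$. So throughout the algorithm,
$$\dim V\le4mKR/\xi^2=e^{O(m)}\,\mathrm{poly}(K/\epsilon).$$
A round estimates at most $N_0=(d+1)^m(\dim V+1)^D$ coefficients, each the mean of a variable with second moment at most $1$. By Markov's inequality, $O(RN_0/\xi^2)$ samples per round suffice for all rounds to succeed with probability $0.95$. Step 3 needs $O(\epsilon^{-2}\log R)$ samples. These bounds give the stated $N$.

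Truncating such a variable at level $b$ changes its mean by at most $1/b$. This gives the SQ implementation. ∎

## 3 Structural Result for Convex Concepts

We now prove Proposition 2.1. We choose small constants $\eta_0\gg c_0\gg c_1$ in that order, and then large constants $m_0\ge4$ and $n_0$. Until Section 3.5, implicit constants do not depend on these choices. We assume $v>0$. After a change on a null set, $F$ is upper semicontinuous.

### 3.1 Every Direction Looks Gaussian

Part 3 below uses the stability argument of Courtade and Fathi [CF20].

**Lemma 3.1.** Let $F,Y:\mathbb R^n\to[0,1]$, with $F$ log-concave, $p=\mathbf EF>0$, and $Y$ being $4$-resilient. Suppose $\|F-Y\|_1\le\eta p$ with $\eta\le\eta_0$. Put $\mu=F\gamma/p$ and $\pi=Y\gamma/\mathbf EY$. Let $b$ and $\Sigma$ be the mean and covariance of $\mu$. Then, for every unit vector $\theta$:

1. $d_{\rm TV}(\mu,\pi)\le\eta$ and $|b|^2+\|I-\Sigma\|_{\rm op}\lesssim\sqrt\eta$.
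2. $\mu(\theta\cdot x\ge r)\ge\bar\Phi(r+1)-O(\sqrt\eta)$ for every $r$.
3. $\|\partial_\theta(F^{\le J})\|_2^2\lesssim J\sqrt\eta$ for every $J\ge1$.

*Proof.* The total variation bound follows by normalizing. The measure $\pi$ has Gaussian moments up to degree four. So Fact A.5 and Cauchy–Schwarz give
$$1\ge\mathbf E_\mu(\theta\cdot(x-b))^2\ge(1+(\theta\cdot b)^2)(1-\sqrt{3\eta}).$$
This proves part 1. For part 2, apply the transport bound of Fact A.5 to the marginal of $\mu$ along $\theta$, and then Markov's inequality.

For part 3, the form $\mathcal E(g,h)=\mathbf E_\mu[\nabla g\cdot\nabla h]-\mathrm{Cov}_\mu(g,h)$ is positive semidefinite by Fact A.5. Take $h=\theta\cdot x$, so that $\mathcal E(h,h)\lesssim\sqrt\eta$, and take $g=\partial_\theta(F^{\le J})$. Gaussian integration by parts gives
$$\|g\|_2^2=\langle F,\,hg-\partial_\theta g\rangle=p\big((\theta\cdot b)\,\mathbf E_\mu g-\mathcal E(g,h)\big).$$
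Since $F\le1$, we have $\mathbf E_\mu g^2\le\|g\|_2^2/p$ and $\mathcal E(g,g)\le J\|g\|_2^2/p$. Cauchy–Schwarz now yields $\|g\|_2\lesssim\eta^{1/4}\sqrt{pJ}$. ∎

### 3.2 Resilience Forces Large Influence

**Lemma 3.2.** Let $C$ be closed and convex with $v_C>0$, and let $m\ge4$. Suppose that $\|\mathbf 1_C-Y\|_1\le\eta_0v_C$ for an $m$-resilient $Y:\mathbb R^n\to[0,1]$. Then $B\subseteq C$ and $s:=1+I(C)/v_C\gtrsim m$.

*Proof.* Use the notation of Lemma 3.1 with $F=\mathbf 1_C$, and write $v=v_C$. By part 2 of that lemma, $C$ meets every halfspace $\{\theta\cdot x\ge1\}$. Hence $B\subseteq C$ and $\Gamma(C)\le I(C)$.

Suppose first that $p\ge500^{-2}$. Cauchy–Schwarz and Nazarov's inequality (Fact A.2) give
$$\Gamma(C)^2\le(\Gamma(C)+I(C))(1-p)\lesssim v^2s.$$
The variance of $\mathbf 1_C$ is at least $v/2$, whereas $\|\mathbf 1_C^{[1,m]}\|_2^2\le\|\mathbf 1_C-Y\|_2^2\le\eta_0v$. Fact A.3 therefore gives $v\lesssim\Gamma(C)/\sqrt m$, so $m\lesssim s$.

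From now on $p<500^{-2}$ and $\lambda=\log(1/p)$. We may assume $s\le m$.

**Step 1: the measure $\mu$ mixes quickly.** We claim that
$$d_{\rm TV}(T_\tau\mu,\gamma)\le0.99\quad\text{for some }0<\tau\lesssim\min\{1,\lambda/m\}.\tag{3}$$
Let $\mu'$ be within total variation $\eta_0$ of a measure $\pi'$ with Gaussian moments up to degree $m$. Suppose $\mathrm{KL}(\mu'\|\gamma)\le k$, where $k\ge1$. We show that $d_{\rm TV}(T_t\mu',\gamma)\le0.99$ for $t=Ak/m$, where $A$ is a large constant.

Otherwise some set $E$ has $\gamma(E)<0.01$ and $T_t\mu'(E)>0.99$. Put $h=T_t\mathbf 1_E$ and $P=h^{\le\lfloor m/2\rfloor}$. Then
$$\mu'(h<3/4)\le0.04,\qquad\gamma(|h-P|>1/4)\le16e^{-Ak}.$$
The entropy inequality $\mu'(S)\le(k+\log2)/\log(1/\gamma(S))$ shows that the second event has $\mu'$-measure at most $0.06$. Thus $\pi'(P\ge1/2)\ge0.8$. This contradicts $\mathbf E_{\pi'}P^2=\|P\|_2^2<0.01$.

If $\lambda\le m$, apply this to $\mu'=\mu$ with $k=\lambda$. If $\lambda>m$, apply it to $\mu'=T_1\mu$ and $\pi'=T_1\pi$ with $k=m$. This is allowed because joint convexity of relative entropy and Fact A.5 give
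$$\mathrm{KL}(T_1\mu\|\gamma)\le W_2^2(\mu,\gamma)\le I(C)/p+2|b|^2\le s\le m.$$
This proves (3).

**Step 2: a small enlargement has constant measure.** Put $\rho=e^{-\tau}$ and $\bar\rho=\sqrt{1-\rho^2}$. Write the density of $T_\tau\mu$ as $e^u=T_\tau\mathbf 1_C/p$. By (3), $\mathbf E\min\{e^u,1\}\ge0.01$. Therefore $\gamma(|u|\le6)\ge0.01-2e^{-6}\ge0.005$. By convexity,
$$M(x):=\mathbf E_z[\rho x+\bar\rho z\mid\rho x+\bar\rho z\in C]=\rho x+(\bar\rho^2/\rho)\nabla u(x)\in C.$$

Fix $y$, let $x=\rho y+\bar\rho z$, and put $\chi=\mathbf 1\{|u(x)|\le6\}$. The set of $y$ with $\mathbf E_z\chi\ge0.002$ has measure at least $0.003$. Let $\bar u$ be $u$ clipped to $[-6,6]$. Integration by parts gives $\mathbf E_z[\chi\nabla u(x)]=\mathbf E_z[z\,\bar u(x)]/\bar\rho$, which has norm at most $6/\bar\rho$. Also $|\mathbf E_z[\chi z]|\le1$.

For each such $y$, the point $\mathbf E_z[\chi M(x)]/\mathbf E_z\chi$ therefore lies in $C$ and within $O(\sqrt\tau)$ of $\rho^2y$. Writing $C_*=\rho^{-2}C$, we obtain
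$$\gamma(C_*+\delta B)\ge0.003\quad\text{for some }0<\delta\lesssim\sqrt\tau.$$

**Step 3: from enlargement to dilation.** Let $h_*\ge1$ be the support function of $C_*$ on unit vectors. Put $H=10^{-4}/\delta$ and
$$P_a=\{x:\theta\cdot x\le h_*(\theta)+a\text{ for all unit }\theta\text{ with }h_*(\theta)<H\}.$$
Every point of $C_*+\delta B$ lies in $(1+\delta/H)C_*$ or in $P_\delta\setminus P_0$.

If $H\le1$, the latter set is empty. Otherwise $\delta<10^{-4}$. For a finite subfamily of the constraints and $0\le a\le\delta$, Nazarov's inequality gives $\frac d{da}\gamma(P_a)=\Gamma(P_a)\le1+H+\delta$. Passing to the limit yields $\gamma(P_\delta\setminus P_0)\le\delta(1+H+\delta)<0.001$.

In both cases, $\gamma((1+O(\tau))C)\ge1/500$. Since $a\mapsto\log\gamma(aC)$ is concave,
$$\lambda/2\le\lambda-\log500\lesssim\tau I(C)/p\lesssim\lambda s/m.\qquad∎$$

### 3.3 Finding a Relevant Direction

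**Lemma 3.3.** Let $C\ni0$ be closed and convex with $v=v_C>0$. Suppose $I(C)\le sv$ and $\Gamma(C)\le\sqrt s\,v$, where $s\ge1$. If $\|F-\mathbf 1_C\|_2^2\le\eta_0v$, then there are $J=O(s)$ and a unit vector $\theta$ with $\|\partial_\theta(F^{\le J})\|_2\ge e^{-O(s)}$.

*Proof.* Write $f=\mathbf 1_C$. Isoperimetry gives $\log(1/v)\lesssim s$.

**Choosing a scale.** By Fact A.3, there is a power of two $J$ with $s\le J\lesssim s$ and $\|f^{>J}\|_2^2\le v/8$. The variance of $f$ lies in $[v/2,v]$, so $\langle f^{[1,J]},F\rangle\ge v/4$. Hence for some power of two $j\le J$, with $\kappa=j/J$,
$$\sum_{j/2<k\le j}\langle f^{=k},F^{=k}\rangle\ge\kappa v/8.$$
Put $t=1/j$, $w=\nabla T_tf$ and $P=\sum_{j/2<k\le j}k^{-1}e^{tk}F^{=k}$. Then
$$\langle w,\nabla P\rangle\ge\kappa v/8,\qquad\|\nabla P\|_2^2\lesssim v/j,\qquad\|w\|_2^2\le jv,\qquad|w|\le\sqrt j.\tag{4}$$

**Clustering the gradient.** The divergence theorem gives $w=-e^{-t}T_t(\nu\sigma)$. Here $T_t$ of a measure means integration of the Mehler kernel against it, so $\mathbf E\,T_t\sigma=\Gamma(C)$.

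Let $\xi=c\kappa$ for a small absolute constant $c$, and let $H=\sqrt j\,\xi^{-4}$. Let $\sigma'$ be the restriction of $\sigma$ to $\{x\cdot\nu>H\}$. Since $x\cdot\nu\ge0$, its mass is at most $sv/H$. Define
$$G=\{x:\ w\ne0,\ \ T_t\sigma\le\xi^{-3}|w|,\ \ T_t\sigma'\le\xi|w|\}.$$
Outside $G$ we have $|w|^2\le\sqrt j\,(\xi^3T_t\sigma+T_t\sigma'/\xi)$. Therefore
$$\mathbf E[|w|^2\mathbf 1_{G^c}]\le(\sqrt{js}+s)v\xi^3\le2jv\xi^2.$$

Let $S$ be the closed convex hull of $0$ and the normals at boundary points with $x\cdot\nu\le H$. On $G$, the vector $w/|w|$ is within $\xi$ of $-\xi^{-3}S$. The support function of $S$ is $1$-Lipschitz and is at most $H$ on $C$. By Gaussian concentration, its mean is at most $H+\sqrt{2\log(1/v)}\lesssim H$.

By Fact A.6, the set $-\xi^{-3}S$ has a $\xi$-net $a_1,\dots,a_N$ with $\log N\lesssim j\xi^{-16}$. Partition $G$ into sets $G_i$ on which $w/|w|$ is within $2\xi$ of $a_i$. Discard empty cells, so that $|a_i|\le2$. With $g_i=|w|\mathbf 1_{G_i}$, we have $\|w-\sum_ia_ig_i\|_2\lesssim\xi\sqrt{jv}$. For small $c$, (4) now gives
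$$\sum_i\langle g_i,\,a_i\cdot\nabla P\rangle\ge\kappa v/16.\tag{5}$$

**Applying hypercontractivity.** Let $\rho^2=j/(j+\log N)$. The $g_i$ have disjoint supports. So Fact A.4 and Hölder's inequality give
$$\sum_i\|g_i^{\le j}\|_2\le\rho^{-j}\sum_i\|g_i\|_{1+\rho^2}\le\rho^{-j}N^{\rho^2}\|w\|_2\le(2J/j)^{O(j)}\sqrt{jv}\le e^{O(J)}.$$
Each $a_i\cdot\nabla P$ has degree below $j$. By (5) and $v\ge e^{-O(s)}$, some unit $\theta$ has $\|\partial_\theta P\|_2\ge e^{-O(s)}$. Finally, $\|\partial_\theta P\|_2\le e\,\|\partial_\theta(F^{\le J})\|_2$. ∎

### 3.4 The Radial Signal

Call a Lipschitz function $\phi:\mathbb R\to\mathbb R$ *admissible* if $0\le\phi'\le1$, and $\phi'\ge1/4$ on $[-1,1]$. Define
$$X_\phi(g)=-\mathrm{Cov}(g,\phi(Q)),\qquad w_\phi(r)=\mathrm{Cov}(\mathbf 1\{|x|>r\},\phi(Q)).$$
Let $\chi_n$ be the density of $|x|$. Both $\phi(q)$ and $q-\phi(q)$ are nondecreasing, so
$$0\le w_\phi(r)\le\mathbf E[Q\,\mathbf 1\{|x|>r\}]=r\chi_n(r)/\sqrt n.\tag{6}$$
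If $g$ has bounded variation along rays and $\theta$ is uniform on the sphere, then
$$X_\phi(g)=-\mathbf E_\theta\int_0^\infty w_\phi(r)\,d_r\,g(r\theta).\tag{7}$$

**Lemma 3.4.** Let $C\ni0$ be closed and convex, with $p=\gamma(C)>0$. Let $\phi$ be admissible and $\omega=1+n^{-1/2}$. Then $X_\phi(\mathbf 1_C)\ge0$. If $X_\phi(\mathbf 1_C)\le\eta_0p$, then
$$\Delta:=\gamma(\omega C)-p\lesssim X_\phi(\mathbf 1_C)\qquad\text{and}\qquad I(\omega C)\lesssim\sqrt n\,\Delta.$$

*Proof.* Let $\varrho(r)$ be the fraction of the sphere of radius $r$ that lies in $C$. It is nonincreasing. Put $\mathcal R=\mathbf E|\varrho(|x|)-p|$ and $u(r)=\Pr[|x|>r]\Pr[|x|\le r]$. Writing $\varrho$ as a mixture of thresholds gives $\mathcal R\le2\int u\,d(-\varrho)$. Moreover,
$$w_\phi(r)/u(r)=\mathbf E[\phi(Q)\mid|x|>r]-\mathbf E[\phi(Q)\mid|x|\le r]\ge\mathbf E|\phi(Q)-\phi(\operatorname{med}Q)|\gtrsim1.$$
The first inequality follows by comparing one conditional mean with its value at the median and the other with $\mathbf E\phi(Q)$. By (7), $X_\phi(\mathbf 1_C)\gtrsim\mathcal R$.

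Let $L_a(x)=a^ne^{-(a^2-1)|x|^2/2}$, so that $\gamma(aC)=\mathbf E[\varrho L_a]$ and $\mathbf EL_a=1$. Put $\omega'=\sqrt{2\omega^2-1}\le2\omega-1$. Then $L_\omega^2=(\omega^2/\omega')^nL_{\omega'}\lesssim L_{\omega'}$. Cauchy–Schwarz gives
$$\Delta^2\lesssim\mathcal R\cdot\mathbf E[(\varrho-p)_+L_{\omega'}]=\mathcal R\big(\gamma(\omega'C)-p+\mathbf E[(p-\varrho)_+L_{\omega'}]\big).$$
The last expectation is at most $\mathcal R$, because its two factors are monotone in opposite directions. Log-concavity gives $\gamma(\omega'C)\le(p+\Delta)^2/p$. Hence
$$\Delta^2\lesssim\mathcal R(\mathcal R+\Delta+\Delta^2/p).$$
Since $\mathcal R\lesssim\eta_0p$, this implies $\Delta\lesssim\mathcal R$.

Finally, concavity of $\log\gamma(aC)$ gives $I(\omega C)\le\omega\sqrt n\,\gamma(\omega C)\log(1+\Delta/p)\lesssim\sqrt n\,\Delta$. ∎

**Lemma 3.5 (Size of the Radial Signal).** In the setting of Proposition 2.1, suppose $\|F-Y\|_1\le\eta v$ with $0<\eta\le c_0$. Put $\ell=\log(1/\eta)$ and $\Lambda=\log(1/(\eta v))$. Then every admissible $\phi$ satisfies
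$$X_\phi(F)\gtrsim v\min\Big\{c_0,\ \frac{m+\sqrt{\ell\Lambda}}{\sqrt n}\Big\}.$$

*Proof.* **Step 1: level sets.** Let $D_a=\{F\ge e^{-a}\}$. For $a\in[1/3,1]$, assumption (2) gives $\|\mathbf 1_{D_a}-F\|_1\le3c_0v$. By Lemma 3.2, these sets contain $B$. So $\psi:=\log(1/F(0))\le1/3$.

If $p\ge0.9$, the convex set $\{F\ge1-3v\}$ has measure at least $2/3$, and hence contains $0$. Thus $p\psi\lesssim v$ for every $p$.

Split $F=\int_\psi^\infty e^{-a}\mathbf 1_{D_a}\,da+F_+$, where $F_+=(F-F(0))_+$. Along each ray, concavity of $\log F$ gives $d_rF_+\le\psi F\,dr/r$. By (6) and (7), $X_\phi(F_+)\ge-p\psi/\sqrt n$. Every set in the integral contains $0$, so Lemma 3.4 gives
$$X_\phi(F)\ge\int_{1/2}^1e^{-a}X_\phi(\mathbf 1_{D_a})\,da-O(v/\sqrt n).\tag{8}$$

**Step 2: a nearby convex set.** Put $X=\max\{X_\phi(F),0\}$. We may assume $X\le c_0v$. By (8), some $a\in[1/2,1]$ has $X_\phi(\mathbf 1_{D_a})\lesssim X+v/\sqrt n$. Define
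$$C=\omega D_a,\qquad\Delta=\gamma(C)-\gamma(D_a),\qquad s=1+\sqrt n\,\Delta/v.$$
Lemma 3.4 gives $\Delta\lesssim X+v/\sqrt n$ and $I(C)\lesssim sv$. In particular, $v_C$ is within a factor two of $v$, and $\mathbf 1_C$ is within $\eta_0v_C$ of both $F$ and $Y$ in $L^1$.

Lemma 3.2 gives $s\gtrsim m$. Since $m\ge m_0$ and $s\lesssim1+\sqrt nX/v$, we get $X\gtrsim vs/\sqrt n$. It remains to prove $s\gtrsim\sqrt{\ell\Lambda}$.

**Step 3: the surface area of $C$.** We claim that
$$\Gamma(C)\lesssim v\,(s/r+r)\qquad\text{for }1\le r\le\sqrt\ell/2.\tag{9}$$
The function $u\mapsto\log\gamma(D_u)$ is concave and changes by $O(c_0)$ on $[1/3,1]$. So $\gamma(D_u)\le2pe^{u/2}$ for $u\ge1$. Summing over unit intervals of levels gives $\mu(D_u^c)\lesssim e^{-u/2}$, where $\mu=F\gamma/p$.

On the other hand, Lemma 3.1(2) gives $\mu(\theta\cdot x\ge r)\ge e^{-O(r^2)}$ for every unit $\theta$. For some $a'=O(r^2)$, the set $D_{a'}$ therefore meets all these halfspaces. Hence $rB\subseteq D_{a'}$.

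Log-concavity of $F$ gives $\sum_it_iD_{u_i}\subseteq(\sum_it_i)D_{\bar u}$, where $\bar u$ is the $t$-weighted mean of the levels $u_i$. For small $\tau>0$, set $\kappa_1=\tau\sqrt n$ and $\kappa_2=6\tau a'$. Then
$$(1-\kappa_1-\kappa_2)C+\tau rB+\kappa_1D_a+\kappa_2\,\omega D_{1/3}\subseteq C.$$
Indeed, the total weight is $\omega$ and the mean level is at most $a$. Apply Fact A.1, use $\omega D_{1/3}\supseteq D_{1/3}$, and let $\tau\to0$. We obtain
$$\frac{r\,\Gamma(C)}{\gamma(C)}\le\sqrt n\log\frac{\gamma(C)}{\gamma(D_a)}+6a'\log\frac{\gamma(C)}{\gamma(D_{1/3})}\lesssim\frac{sv+r^2v}{p}.$$
This proves (9).

**Step 4: the lower bound on $s$.** If $s\le\ell/4$, use (9) with $r=\sqrt s$. Lemma 3.3 then applies with parameter $O(s)$. Together with Lemma 3.1(3), it gives $e^{-O(s)}\lesssim s\sqrt\eta$. So $s\gtrsim\ell$ in all cases.

Now use (9) with $r=\sqrt\ell/2$. Isoperimetry gives $\sqrt{\log(1/v)}\lesssim s/\sqrt\ell$. Since $\Lambda=\ell+\log(1/v)$, we conclude that $s\gtrsim\sqrt{\ell\Lambda}$. ∎

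### 3.5 Proof of Proposition 2.1

Implicit constants may now depend on $c_0$, but not on $c_1$. Since $\alpha(n,\lceil\sqrt n\rceil)\le3$, it suffices to treat $m\le\lceil\sqrt n\rceil$.

Suppose that $\|F-Y\|_1\le\zeta:=\eta v$, where $\eta=c_1/\alpha(n,m)$. Define $\ell$ and $\Lambda$ as in Lemma 3.5. For $n\ge n_0$ we have $\log(1/c_1)\le\ell\le\log n$. We derive a contradiction in each of three cases.

**Case 1: $\Lambda\le n/\ell$.** Let $L=A\sqrt\Lambda$ for a large constant $A$. For small $c_1$, we have $L\le\sqrt n$. Let $k$ be the largest odd integer not exceeding $\min\{m/4,\sqrt\Lambda\}$. With $\mathsf T_k$ the Chebyshev polynomial, define
$$P(q)=\int_0^q\Big(\frac{L\,\mathsf T_k(u/L)}{ku}\Big)^2du.$$
Let $\phi(q)$ be $P$ evaluated at $q$ clipped to $[-L,L]$.

The identity $|\mathsf T_k(\sin z)|=|\sin kz|$ shows that $P'(u)\le\min\{1,(L/(ku))^2\}$ on $[-L,L]$, and that $P'\ge1/4$ on $[-1,1]$. So $\phi$ is admissible and $|\phi|\le2L/k$. For $|q|>L$,
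$$|P(q)-\phi(q)|\le|q|(2|q|/L)^{2k}\le e^{5|q|}.$$
By (1), $\mathbf E|P(Q)-\phi(Q)|\lesssim e^{-\Omega(L^2)}\le\zeta$.

The polynomial $P(Q)$ has degree at most $m$ in $x$, so it is uncorrelated with $Y$. Therefore
$$X_\phi(F)\lesssim\zeta L/k\lesssim\eta v\max\{1,\sqrt\Lambda/m\}.$$
In this case $m+\sqrt{\ell\Lambda}\lesssim\sqrt n$. Comparing with Lemma 3.5 and using $\Lambda\ge\ell$, we get
$$\eta\sqrt n\gtrsim(m+\sqrt{\ell\Lambda})\min\{1,m/\sqrt\Lambda\}\ge\min\{m+\ell,\ m\sqrt\ell\}.$$
If $m\le n^{1/4}$, then $\ell\ge\log\alpha(n,m)\gtrsim\log n$. If $m>n^{1/4}$, the right side is at least $m\gtrsim m+\log n$. Either way $\eta\gtrsim1/\alpha(n,m)$, which is false for small $c_1$.

**Case 2: $\Lambda>n/\ell$ and $p\le1/2$.** Let $\mu,\pi$ be as in Lemma 3.1. Lemma 3.5 with $\phi(q)=q$ gives $|\mathbf E_\mu Q|\gtrsim1$.

Under $\pi$, the statistic $Q$ has mean $0$ and variance $2$. Fact A.5 gives $\mathrm{Var}_\mu Q\le4\mathbf E_\mu|x|^2/n\le5$. Two laws with bounded variances and total variation distance at most $\eta$ have means within $O(\sqrt\eta)$. This is a contradiction.

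**Case 3: $\Lambda>n/\ell$ and $p>1/2$.** Here $\log(1/v)\ge\Lambda/2$, and $\Lambda$ is large. For $a\in[1/2,1]$, the complement of $D_a$ has measure between $v/2$ and $2v$. So $D_a$ contains a centered ball of radius $\Omega(\sqrt\Lambda)$. By isoperimetry, $\Gamma(D_a)\gtrsim v\sqrt\Lambda$. Hence $I(D_a)\gtrsim v\Lambda$.

Now (8) with $\phi(q)=q$ gives $-\mathbf E[FQ]\gtrsim v\Lambda/\sqrt n$. On the other hand, $\mathbf E[YQ]=0$ and $|F-Y|\le1$, so (1) gives
$$|\mathbf E[FQ]|\lesssim\zeta\,(\sqrt\Lambda+\Lambda/\sqrt n).$$
Thus $e^{-\ell}=\eta\gtrsim\min\{1,\sqrt{\Lambda/n}\}\ge\ell^{-1/2}$, which is false for small $c_1$. ∎

## 4 Statistical Query Lower Bounds

In this section, labels and concepts take values in $\{\pm1\}$.

**Basics on the SQ Model.** An SQ algorithm submits functions $q(x,y)\in[-1,1]$. It receives their expectations up to an additive tolerance. The next lemma is the standard reduction of [DKPZ21], with a proof for our parameters.

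**Lemma 4.1.** Let $Z:\mathbb R^K\to[-1,1]$ satisfy $Z^{\le m}=0$. For a $K\times d$ matrix $U$ with orthonormal rows, let $\mathcal D_U$ have Gaussian marginal and $\mathbf E[y\mid x]=Z(Ux)$. For large $d$, no algorithm making at most $2^{d^{1/4}}$ queries of tolerance $\tau=d^{-m/8}$ reaches error $1/2-\tau$ with probability $2/3$ on every $\mathcal D_U$.

*Proof.* A random choice gives $\lfloor2^{d^{1/3}}\rfloor$ matrices with pairwise $\|UU'^\top\|_{\rm op}\le d^{-1/4}$. Write $Z_U(x)=Z(Ux)$. The correlation bound [DKPZ21, Lemma 2.3] gives
$$|\langle Z_U,Z_{U'}\rangle|\le\sum_{j>m}\|UU'^\top\|_{\rm op}^j\|Z^{=j}\|_2^2\le\tau^2/2.$$
Suppose $\|g\|_2\le1$ and $|\langle g,Z_U\rangle|\ge\tau$ for $k$ members of the family. Cauchy–Schwarz gives $k^2\tau^2\le k+k^2\tau^2/2$, so $k\le2/\tau^2$.

Fix the algorithm's randomness. Answer each query $q_0(x)+yq_1(x)$ by $\mathbf Eq_0$. Each answer is valid for all but $2/\tau^2$ members. The output $h$ has error $(1-\langle h,Z_U\rangle)/2>1/2-\tau$ for all but $2/\tau^2$ members. The algorithm therefore succeeds on an $o(1)$ fraction of the family. ∎

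If $f$ is the $\pm1$ indicator of a convex set in $\mathbb R^K$, then $\mathcal D_U$ has $\mathrm{OPT}\le\|f-Z\|_1/2$. It suffices to construct $Z$ approximately. Indeed, given $|Z_0|\le1$, put $\kappa=e^m\|Z_0^{\le m}\|_2$ and take $G$ from Fact A.4 with $G^{\le m}=Z_0^{\le m}$. Then $Z=(Z_0-G)/(1+\kappa)$ satisfies
$$|Z|\le1,\qquad Z^{\le m}=0,\qquad\|Z-Z_0\|_\infty\le2e^m\|Z_0^{\le m}\|_2.\tag{10}$$

### 4.1 Proof of Theorem 1.3

Write $n=K$. If $\alpha(n,m)=O(1)$, take $Z=0$. We may therefore assume that $n$ is large and that $m/\sqrt n$ is below a small constant.

**SQ-Hard Instances.** Let $a^2=40(m+\log n)$ and $\beta=a^2/\sqrt n$. Draw a Poisson number, with mean $N$, of independent standard Gaussian vectors $z_i$. Let
$$C=\{x:z_i\cdot x\le a\sqrt n\text{ for all }i\},\qquad f=2\cdot\mathbf 1_C-1.$$
The mean of $f(x)$ over $C$ is the radial function
$$\bar f(x)=2\exp\big(-N\bar\Phi(a\sqrt n/|x|)\big)-1.$$
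Choose $N$ so that $\mathbf E\bar f=0$.

When $\beta|Q|\le1$, the logarithm of $\bar\Phi(a\sqrt n/|x|)/\bar\Phi(a)$ is $O(\beta|Q|)$. The map $u\mapsto\exp(-e^u)$ is $1$-Lipschitz. So $\bar f$ is within $O(\beta|Q|)$ of the constant $2e^{-N\bar\Phi(a)}-1$. This bound is trivial when $\beta|Q|>1$. Taking expectations shows that the constant is $O(\beta)$. Hence
$$|\bar f|\lesssim\beta(1+|Q|),\qquad N\le1/\bar\Phi(a).\tag{11}$$

**The random part has little low-degree weight.** For any $x,x'$, the covariance of $\mathbf 1_C(x)$ and $\mathbf 1_C(x')$ over $C$ is at most the expected number of constraints violated by both points. That number is at most $N\bar\Phi(2a\sqrt n/|x+x'|)$.

For $1/2$-correlated Gaussian points, $|x+x'|^2\le3.2n$ except with probability $e^{-\Omega(n)}$. On that event, the covariance is at most $\bar\Phi(\sqrt{1.25}\,a)/\bar\Phi(a)\le e^{-a^2/8}$. Consequently, for any fixed function $\vartheta$ with values in $[0,1]$, the function $h=\vartheta(f-\bar f)$ satisfies
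$$\mathbf E_C\|h^{\le m}\|_2^2\le2^m\,\mathbf E_C\langle h,T_{\log2}h\rangle\lesssim2^me^{-a^2/8}\le e^{-2m}n^{-5}.\tag{12}$$

**Cancelling the radial part.** For small $m$, the following claim spends the noise in the tails, as in the mean-estimation lower bound of [DKS17].

**Claim 4.2.** There is a radial function $g$ with $(\bar f-g)^{\le m}=0$ and $\|g\|_1\lesssim1/\alpha(n,m)$. Moreover, either $g=\bar f$, or $|g|,|\bar f|\le1/2$ on the support of $g$.

*Proof.* Let $L=c\sqrt{\log n}$ for a small constant $c$. If $m>L$, then $\beta\lesssim1/\alpha(n,m)$, and $g=\bar f$ works by (11).

Suppose $m\le L$. Let $P$ be a univariate polynomial of degree at most $m$ with $|P|\le1$ on $[-L,L]$. Bernstein's inequality gives $|P(q)-P(0)|\le2m|q|/L$ for $|q|\le L/2$. For larger $|q|$, Chebyshev's growth bound gives $|P(q)|\le(4|q|/L)^m\le e^{4|q|}$. By (1) and (11),
$$|\mathbf E[\bar fP(Q)]|=|\mathbf E[\bar f\,(P(Q)-P(0))]|\lesssim\beta m/L.$$

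Divide $[-L,L]$ into $4m^2$ equal intervals $J$. Markov's derivative inequality gives, for every $P$ of degree at most $m$,
$$\max_{[-L,L]}|P|\le2\max_J|\mathbf E[P(Q)\mid Q\in J]|.$$
By Hahn–Banach, there are numbers $c_J$ with $\sum_J|c_J|\lesssim\beta m/L$ such that $\mathbf E[\bar fP(Q)]=\sum_Jc_J\mathbf E[P(Q)\mid Q\in J]$ for all these $P$. Set
$$g=\sum_Jc_J\frac{\mathbf 1\{Q\in J\}}{\Pr[Q\in J]}.$$
The radial function $\bar f-g$ is orthogonal to every such $P(Q)$. By rotational averaging, it is orthogonal to all polynomials in $x$ of degree at most $m$. Also,
$$\|g\|_1\lesssim\beta m/L\lesssim m\sqrt{\log n}/\sqrt n\lesssim1/\alpha(n,m).$$

The density of $Q$ on $[-L,L]$ is at least $e^{-O(L^2)}$, so $\Pr[Q\in J]\ge n^{-1/4}$ for small $c$. Thus $|g|\lesssim\beta n^{1/4}=o(1)$. By (11), $|\bar f|=o(1)$ on the support of $g$. ∎

Set $\vartheta=1/(1+|g|)$ in the first case of the claim, and $\vartheta=1-2|g|$ in the second. Define
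$$Z_0=\bar f-g+\vartheta(f-\bar f).$$
In both cases, $|Z_0|\le1$ and $|Z_0-f|\le5|g|$ for every $C$. By (12), some $C$ has $e^m\|Z_0^{\le m}\|_2\lesssim n^{-2}$. Then (10) gives $Z$ with $Z^{\le m}=0$ and $\|f-Z\|_1\lesssim1/\alpha(n,m)$. Lemma 4.1 completes the proof. ∎

### 4.2 Proof of Theorem 1.5(2)

Let $f$ be the $\pm1$ indicator of $\{x\in\mathbb R^K:\max_ix_i\le a\}$. Choose $a$ so that $q=\bar\Phi(a)$ satisfies $(1-q)^K=1/2$. Then $\mathbf Ef=0$ and $q\le1/K$.

Put $\rho=m/\log K$. Let $q_\rho$ be the probability that two $\rho$-correlated standard Gaussians both exceed $a$. Hypercontractivity gives $q_\rho\le q^{2/(1+\rho)}\le K^{-2+2\rho}$. Therefore
$$\rho^m\|f^{\le m}\|_2^2\le\langle f,T_{\log(1/\rho)}f\rangle=4\big((1-2q+q_\rho)^K-(1-q)^{2K}\big)\le4Kq_\rho\le\frac{4e^{2m}}K.$$
Applying (10) with $Z_0=f$ gives $\|f-Z\|_1/2\le2(e^4\log K/m)^{m/2}/\sqrt K$. Lemma 4.1 completes the proof. ∎

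## Appendix A: Additional Preliminaries

**Fact A.1 (Prékopa–Leindler; see [BL76]).** Marginals of log-concave functions are log-concave. For convex sets $C_i$ and nonnegative weights $\kappa_i$ summing to one, $\gamma(\sum_i\kappa_iC_i)\ge\prod_i\gamma(C_i)^{\kappa_i}$.

**Fact A.2 (Surface Area).** Let $C$ be convex with $v_C>0$. Gaussian isoperimetry [LT91] gives $\Gamma(C)\gtrsim v_C\sqrt{\log(1/v_C)}$. If $0\in C$, Nazarov's inequality [Naz03] gives
$$\int\frac{d\sigma}{1+x\cdot\nu}\le1-\gamma(C).$$
The latter follows by integrating along the outer normal rays, using $\int_0^\infty e^{-hu-u^2/2}du\ge1/(1+h)$.

**Fact A.3 (Pisier's Rotation Bound [Pis86]).** Let $C$ be convex, let $\Theta$ be a symmetric matrix, and let $x'=\cos\Theta\,x+\sin\Theta\,z$ for independent standard Gaussians $x,z$. Then
$$\Pr[\mathbf 1_C(x)\ne\mathbf 1_C(x')]\le\int|\Theta\nu|\,d\sigma.$$
In particular, $\|\mathbf 1_C^{>j}\|_2^2\lesssim\Gamma(C)/\sqrt j$.

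*Proof.* The path $x_u=\cos(u\Theta)x+\sin(u\Theta)z$ has velocity $\Theta z_u$, where $z_u$ is a standard Gaussian independent of $x_u$. So $\mathbf E|g(x')-g(x)|\le\mathbf E|\Theta\nabla g|$ for smooth $g$. Take $g=T_t\mathbf 1_C$ and let $t\to0$. For the second statement, take $\cos\Theta=e^{-1/j}I$ and expand in Hermite polynomials. ∎

**Fact A.4 (Hypercontractivity; see [OD14, Chapters 9 and 11]).** We have $\|T_tg\|_2\le\|g\|_{1+e^{-2t}}$. Every polynomial $P$ of degree at most $m$ satisfies $\|P\|_2\le e^m\|P\|_1$. Consequently, for every polynomial $R$ of degree at most $m$, there is a function $G$ with $G^{\le m}=R$ and $\|G\|_\infty\le e^m\|R\|_2$. To obtain $G$, extend the functional $P\mapsto\langle R,P\rangle$ to $L^1$ by Hahn–Banach.

**Fact A.5 (Log-Concave Perturbations of the Gaussian).** Let the probability measure $\mu$ have a log-concave density with respect to $\gamma$, with mean $b$ and covariance $\Sigma$. The Brascamp–Lieb inequality [BL76] gives $\mathrm{Var}_\mu g\le\mathbf E_\mu|\nabla g|^2$. Moreover, the quadratic Wasserstein distance satisfies
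$$W_2^2(\mu,\gamma)\le|b|^2+\operatorname{tr}(I-\Sigma).$$

*Proof of the second statement.* By Caffarelli's theorem [Caf00], $\mu$ is the image of $\gamma$ under a map $\Psi$ with symmetric Jacobian $0\preceq\nabla\Psi\preceq I$. The Gaussian Poincaré inequality gives
$$\operatorname{tr}\Sigma\le\mathbf E\|\nabla\Psi\|_F^2\le\mathbf E\operatorname{tr}\nabla\Psi=\mathbf E[x\cdot\Psi(x)].$$
Now expand $\mathbf E|\Psi(x)-x|^2$. ∎

**Fact A.6 (Sudakov's Inequality; see [LT91]).** If $\mathbf E_z\sup_{a\in S}a\cdot z\le w$, then $S$ has a $\xi$-net of size $\exp(O(w^2/\xi^2))$.
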